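\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\MAB}{\texttt{MAB}}
\newcommand{\BAI}{\texttt{BAI}}

\title{A Short Proof of the Minimax Bounds\\ Interpolating Experts and Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem $\m$-\MAB{}, the arms of an adversarial bandit come in groups of sizes $m_1,\dots,m_K$, and a pull reveals the losses of a whole group. Let $S=\sum_{k}\log_2(m_k+1)$. Chen, He and Zhang proved that the minimax regret is $\Theta(\sqrt{TS})$, and that finding an $\eps$-optimal arm takes $\Theta(S/\eps^2)$ pulls.

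We give a short, self-contained proof of these results for all group sizes. The upper bound uses the implicitly normalized forecaster with one exponent per group, and needs only Taylor's theorem and the AM--GM inequality. The lower bound is one second moment computation, which treats groups of every size alike. The extensions to graph feedback follow in a few more lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a player who selects one of $N$ arms in each of $T$ rounds, pays its loss, and wants to do almost as well as the best fixed arm. The achievable regret depends on what she sees. It is of order $\sqrt{T\log N}$ if every loss is revealed, as in learning with expert advice~(\cite{FS97}). It is of order $\sqrt{TN}$ if only her own loss is revealed, as in the multi-armed bandit~(\cite{ACFS02,AB09}).

Chen, He and Zhang~\cite{CHZ24} solved a family of games lying between the two. Given $\m=(m_1,\dots,m_K)$, split the arms into groups of these sizes, and show the player all losses in the group of the arm she selects. They call the regret problem $\m$-\MAB{} and the best arm identification problem $\m$-\BAI{}. Their main result is that both are governed by
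\[
  S=\sum_{k=1}^K s_k,\qquad\text{where}\quad s_k=\log_2(m_k+1).
\]
Their upper bound compares a two-stage mirror descent algorithm with a continuous-time process. Their lower bound passes through Gaussian arms and a chain of reductions, with separate arguments for large groups, bounded groups and singletons.

In this paper we replace each half of that proof by one short lemma. No result from the literature is used as a black box.

\subsection{Main Results}\label{sec:results}

The following are the four theorems of~\cite{CHZ24} on $\m$-\MAB{} and $\m$-\BAI{}, with explicit constants that we have not optimized. They hold for every $\m$. The lower bounds require $N\ge2$, since both problems are trivial with one arm.

\begin{theorem}\label{thm:ub-mab}
For every $T\ge1$, some algorithm for $\m$-\MAB{} has regret at most $\sqrt{12\,TS}$ on every loss sequence.
\end{theorem}

\begin{theorem}\label{thm:ub-bai}
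For every $\eps\in(0,1)$, some $(\eps,0.05)$-PAC algorithm for $\m$-\BAI{} always stops after $\lceil 4800\,S/\eps^2\rceil$ pulls.
\end{theorem}

\begin{theorem}\label{thm:lb-bai}
Let $N\ge2$ and $\eps\in(0,\frac12]$. When all arms are independent fair coins, every $(\eps,0.05)$-PAC algorithm for $\m$-\BAI{} makes at least $S/(7200\,\eps^2)$ pulls in expectation.
\end{theorem}

\begin{theorem}\label{thm:lb-mab}
Let $N\ge2$ and $T\ge1$. Every algorithm for $\m$-\MAB{} has regret at least $\min\{T/40,\ \sqrt{TS}/1700\}$ on some loss sequence.
\end{theorem}

Thus the minimax regret is $\Theta(\min\{T,\sqrt{TS}\})$ at every horizon. The extensions to feedback graphs are Corollary~\ref{cor:cover} and Theorem~\ref{thm:graphs}.

\subsection{Overview of Technique}\label{sec:tech}

As in~\cite{CHZ24}, a standard reduction (Lemma~\ref{lem:reduction}) leaves two things to prove: the upper bound for $\m$-\MAB{} and the lower bound for $\m$-\BAI{}.

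\subsubsection{Upper bounds for \texorpdfstring{$\m$}{m}-\MAB{}}

We keep a single distribution $p$ on the arms. The probability of an arm in group $k$ decays polynomially in its estimated loss, with exponent $s_k+1$. Because $m_k2^{-s_k}<1$, the associated potential starts below $3$, however large the groups are. By the AM--GM inequality, the second-order cost of group $k$ is at most $s_k$ plus $K$ times the probability of that group. These costs add up to $S+K\le 2S$, so a single learning rate serves all groups.

\subsubsection{Lower bounds for \texorpdfstring{$\m$}{m}-\BAI{}}

Run the algorithm on fair coins and fix a group of size $m$. For each arm $i$ in it, let $\Lambda_i$ be the likelihood ratio of the hypothesis that arm $i$ is better by $\eps$. A correct algorithm must rule out every arm other than its output $I$. It can therefore stop only when $\frac1m\sum_{i\ne I}\Lambda_i$ is typically small. The $\Lambda_i$ are independent with mean one, and their variance shows that this takes $\Omega(\log(m+1)/\eps^2)$ samples. Omitting the term $i=I$ costs an amount proportional to the probability that $I$ lies in the group, and these probabilities sum to one over all groups.

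\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:ub} proves the upper bounds. Section~\ref{sec:lb-bai} proves the lower bound for $\m$-\BAI{}, from which Section~\ref{sec:lb-regret} derives the regret lower bounds. Sections~\ref{sec:cover} and~\ref{sec:lb-graphs} concern general graphs and are not needed for Theorems~\ref{thm:ub-mab}--\ref{thm:lb-mab}.

\subsection{Related Works}\label{sec:related}

Feedback graphs were introduced in~\cite{MS11} and classified in~\cite{ACDK15}. Our algorithm is a variant of the polynomial implicitly normalized forecaster of Audibert and Bubeck~\cite{AB09}, which is follow-the-regularized-leader with a Tsallis entropy. Analyzing it through a dual potential is standard; see~\cite{ALT15}. Exponents of logarithmic size were used in~\cite{Kal14,KP16,EECC23}. The closest of these is the work of Eldowa, Esposito, Cesari and Cesa-Bianchi~\cite{EECC23}, whose common exponent for all arms gives regret $O(\sqrt{TK(1+\log(N/K))})$ in $\m$-\MAB{}. That bound is tight for equal groups but not in general, as noted in~\cite{CHZ24}. What we add is the choice of one exponent per group, and the AM--GM step that combines the different exponents.

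Change of measure is the usual tool for PAC lower bounds~(\cite{MT04}). The hard instances, the idea of comparing fair coins with a mixture of alternatives through a second moment, and the plan of summing over groups all come from~\cite{CHZ24}.

\subsubsection{Comparison with earlier proofs}

The algorithm of~\cite{CHZ24}, which builds on~\cite{HZ22}, runs $K+1$ mirror descent learners with two kinds of regularizer. The analysis interpolates their updates by coupled differential equations, bounds the regret of the resulting process, and then bounds the discretization error. Here there is one learner, and Lemma~\ref{lem:step} takes the place of these three steps.

For the lower bound, the Gaussian detour was already removed in work on bandits with expert advice. Ito~\cite{Ito24} computed the second moment directly for Bernoulli losses, and Chase, Ito and Mehalel~\cite{CIM25} reproduce the computation. Our identity for the variance in~\eqref{eq:variance} is the same one. The argument in~\cite{CIM25} takes groups of a common size larger than ten, adds a dummy group, applies Pinsker's inequality to a testing problem, and passes from one group to many by simulation. To handle all sizes,~\cite{CHZ24} also needs a second likelihood argument for bounded groups and a merging step for singletons. By leaving out the output arm, Lemma~\ref{lem:lb} applies directly to the given algorithm and to a group of any size. It needs no testing problem, divergence inequality, simulation or case distinction.

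\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical Notations}

The set of arms $[N]=\{1,\dots,N\}$ is partitioned into groups $V_1,\dots,V_K$ with $|V_k|=m_k\ge1$. For $i\in V_k$ we put $s(i)=s_k$. For a distribution $p$ on $[N]$ we put $p(V_k)=\sum_{i\in V_k}p(i)$. From $2\le m_k+1\le 2^{m_k}$ and $2^S=\prod_k(m_k+1)\ge N+1$ we get
\begin{equation}\label{eq:basic}
  1\le s_k\le m_k,\qquad K\le S,\qquad\text{and}\qquad S\ge\tfrac32\ \text{ if } N\ge2 .
\end{equation}

\subsection{\texorpdfstring{$\m$}{m}-\MAB{} and \texorpdfstring{$\m$}{m}-\BAI{}}

In $\m$-\MAB{}, loss vectors $\ell_1,\dots,\ell_T\in[0,1]^N$ are fixed and hidden from the player, who knows $\m$ and $T$. In round $t$ she pulls a possibly random arm $A_t$ and sees $\ell_t(i)$ for each $i$ in the group of $A_t$. Her \emph{regret} is
\[
  \E\sum_{t=1}^T\ell_t(A_t)-\min_{a\in[N]}\sum_{t=1}^T\ell_t(a).
\]

In $\m$-\BAI{} the feedback is the same, but the vectors $\ell_t\in[0,1]^N$ are i.i.d.\ with unknown mean $\mu$. The player decides when to stop and then outputs an arm $I$. Arm $i$ is \emph{$\eps$-optimal} if $\mu(i)<\min_a\mu(a)+\eps$. An algorithm is \emph{$(\eps,\delta)$-PAC} if, on every instance, it outputs an $\eps$-optimal arm with probability at least $1-\delta$.

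\subsection{Bandit with Graph Feedback}

Both games can be played on a directed graph $G$ with vertex set $[N]$, where pulling $i$ reveals the losses of the out-neighbors of $i$. We say that $i$ \emph{observes} these arms. A \emph{clique} is a set in which every arm observes every arm, including itself. The games above are the case of a disjoint union of cliques.

\section{The Upper Bounds}\label{sec:ub}

\subsection{The Algorithm}\label{sec:algo}

Let $\eta=\sqrt{3/(TS)}$ and $L_1=0\in\mathbb R^N$. Round $t=1,\dots,T$ has two steps.

\paragraph{Sampling:} Draw $A_t$ from the distribution
\begin{equation}\label{eq:p}
  p_t(i)=\frac1K\,\bigl(\lambda_t+L_t(i)\bigr)^{-s(i)-1},
\end{equation}
where $\lambda_t>-\min_iL_t(i)$ is chosen so that the probabilities sum to one. There is exactly one such $\lambda_t$, since on this half-line the sum decreases strictly and continuously from $\infty$ to $0$.

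\paragraph{Updating:} Set $L_{t+1}=L_t+\eta\hat\ell_t$, where
\[
  \hat\ell_t(i)=\frac{\one[A_t\in V_k]}{p_t(V_k)}\,\ell_t(i)\qquad\text{for } i\in V_k .
\]

\subsection{Analysis}\label{sec:analysis}

Define the potential
\[
  \Phi_t=\min_{\lambda>-\min_iL_t(i)}\Bigl\{\lambda+\sum_{i=1}^N f_i\bigl(\lambda+L_t(i)\bigr)\Bigr\},
  \qquad\text{where}\quad f_i(u)=\frac{u^{-s(i)}}{K\,s(i)} .
\]
The expression in braces is convex in $\lambda$, and its derivative at $\lambda_t$ is $1-\sum_ip_t(i)=0$. So the minimum is attained at $\lambda_t$.

\begin{lemma}\label{lem:step}
In every round $t$,
\[
  \Phi_{t+1}-\Phi_t\le-\eta\sum_{i}p_t(i)\,\hat\ell_t(i)+\frac{\eta^2}{2}\sum_i p_t(i)\bigl(s(i)+Kp_t(i)\bigr)\,\hat\ell_t(i)^2 .
\]
\end{lemma}

\begin{proof}
Let $u_i=\lambda_t+L_t(i)>0$. Since $\hat\ell_t\ge0$, the value $\lambda_t$ is feasible in the definition of $\Phi_{t+1}$. Since each $f_i''$ is decreasing, Taylor's theorem gives
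\[
  \Phi_{t+1}-\Phi_t\le\sum_i\Bigl(f_i\bigl(u_i+\eta\hat\ell_t(i)\bigr)-f_i(u_i)\Bigr)
  \le\sum_i\Bigl(\eta f_i'(u_i)\,\hat\ell_t(i)+\frac{\eta^2}{2}f_i''(u_i)\,\hat\ell_t(i)^2\Bigr).
\]
By~\eqref{eq:p}, $f_i'(u_i)=-p_t(i)$ and $f_i''(u_i)=p_t(i)\,(s(i)+1)/u_i$. Finally, the weighted AM--GM inequality $(s+1)y\le s+y^{s+1}$ at $y=1/u_i$ reads $(s(i)+1)/u_i\le s(i)+Kp_t(i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-mab}]
Condition on the first $t-1$ rounds. For $i\in V_k$, the estimate $\hat\ell_t(i)$ has mean $\ell_t(i)$ and second moment at most $1/p_t(V_k)$. So the last sum in Lemma~\ref{lem:step} has conditional mean at most
\[
  \sum_{k=1}^K\sum_{i\in V_k}\frac{p_t(i)}{p_t(V_k)}\bigl(s_k+Kp_t(i)\bigr)\le\sum_{k=1}^K\bigl(s_k+Kp_t(V_k)\bigr)=S+K\le 2S .
\]
Taking expectations in the lemma and summing over $t$, we obtain
\[
  \eta\,\E\sum_{t=1}^T\ell_t(A_t)\le\Phi_1-\E\,\Phi_{T+1}+\eta^2TS .
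\]
The choice $\lambda=2$ shows that $\Phi_1\le2+\frac1K\sum_k m_k2^{-s_k}\le3$. For any arm $a$ we have $\Phi_{T+1}\ge-L_{T+1}(a)$, because the $f_i$ are positive and every feasible $\lambda$ exceeds $-L_{T+1}(a)$. Hence $-\E\,\Phi_{T+1}\le\eta\sum_t\ell_t(a)$, and the regret is at most $3/\eta+\eta TS=\sqrt{12\,TS}$.
\end{proof}

\subsection{A Reduction from \BAI{} to \MAB{}}\label{sec:reduction}

The next lemma is the usual conversion from cumulative to simple regret (see~\cite{BMS09}). It holds for every feedback graph.

\begin{lemma}\label{lem:reduction}
Suppose an algorithm has regret at most $R>0$ on every loss sequence of length $T$. Run it for $T$ rounds and output $I=A_\tau$, where $\tau\in[T]$ is uniform and independent of the run. This procedure is $(\eps,0.05)$-PAC for every $\eps\ge20R/T$.
\end{lemma}

\begin{proof}
Let $a$ minimize $\mu$. Since $\ell_t$ is independent of $A_t$,
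\[
  \E\bigl[\mu(I)-\mu(a)\bigr]=\frac1T\,\E\sum_{t=1}^T\bigl(\ell_t(A_t)-\ell_t(a)\bigr)\le\frac RT .
\]
By Markov's inequality, $\mu(I)-\mu(a)\ge\eps$ has probability at most $R/(\eps T)\le0.05$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub-bai}]
Apply the lemma with $T=\lceil4800\,S/\eps^2\rceil$ and $R=\sqrt{12\,TS}$.
\end{proof}

\subsection{Graphs with a Clique Cover}\label{sec:cover}

\begin{corollary}\label{cor:cover}
If the vertices of $G$ are covered by cliques of sizes $m_1,\dots,m_K$, then the minimax regret on $G$ is at most $\sqrt{12\,TS}$.
\end{corollary}

\begin{proof}
Shrink the cliques until they are disjoint and drop the empty ones, which does not increase $S$. Ignore all observations outside the clique of the pulled arm, and apply Theorem~\ref{thm:ub-mab}.
\end{proof}

\section{Lower Bounds for \texorpdfstring{$\m$}{m}-\BAI{}}\label{sec:lb-bai}

\subsection{An Instance-Specific Lower Bound for One Set of Arms}

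The argument works for any feedback graph. Fix $\eps\in(0,\frac12]$ and a set $W$ of arms; outside Section~\ref{sec:lb-graphs} we only need $W=[N]$. In the instance $\HH_0$, the arms of $W$ have independent $\Ber(\frac12)$ losses and any other arm has loss $1$. For $i\in W$, the instance $\HH_i$ is the same except that arm $i$ is $\Ber(\frac12-\eps)$, so that $i$ is its only $\eps$-optimal arm. We write $\PP_i$ and $\E_i$ for probability and expectation under $\HH_i$. For a set $U$ of arms, $T_U$ is the number of rounds in which some arm of $U$ is observed.

\begin{lemma}\label{lem:lb}
Consider an $(\eps,0.05)$-PAC algorithm that stops almost surely on $\HH_0$, and let $I$ be its output. For every nonempty $U\subseteq W$,
\[
  600\,\eps^2\,\E_0[T_U]\ \ge\ \tfrac34\log_2(|U|+1)-\PP_0[I\in U].
\]
\end{lemma}

\begin{proof}
Put $m=|U|$, $s=\log_2(m+1)$ and $n=\lfloor s/(600\,\eps^2)\rfloor$. We may draw an infinite i.i.d.\ list of losses for each arm in advance, and reveal its next entry whenever the arm is observed. This does not change the law of the run.

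For $i\in U$, let $\Lambda_i$ be the likelihood ratio of $\HH_i$ to $\HH_0$ on the first $n$ entries of list $i$. Under $\PP_0$ it is a product of $n$ independent factors, each uniform on $\{1-2\eps,1+2\eps\}$. So the variables $X_i=\Lambda_i-1$ are independent and centered under $\PP_0$, with variance
\begin{equation}\label{eq:variance}
  (1+4\eps^2)^n-1\ \le\ e^{s/150}-1\ \le\ (1+m)^{1/100}-1\ \le\ \frac m{100}.
\end{equation}
Here we used $e^2\le2^3$ and Bernoulli's inequality. Consequently $Y=\bigl|\sum_{i\in U}X_i\bigr|$ and $Z=\bigl(\sum_{i\in U}X_i^2\bigr)^{1/2}$ both have second moment at most $m^2/100$, and hence mean at most $m/10$. Since $|X_i|\le Z$ for every $i\in U$, we also have
\[
  \sum_{i\in U\setminus\{I\}}\Lambda_i\ \ge\ m-\one[I\in U]-Y-Z .
\]

Let $F$ be the event that the algorithm stops with $T_U\le n$. The event $F\cap\{I\ne i\}$ depends on list $i$ only through its first $n$ entries, and on $\HH_i$ it is an error. Changing measure and summing over $i\in U$ gives
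\[
  \frac m{20}\ \ge\ \sum_{i\in U}\PP_i\bigl[F\cap\{I\ne i\}\bigr]
  \ =\ \E_0\Bigl[\one_F\sum_{i\in U\setminus\{I\}}\Lambda_i\Bigr]
  \ \ge\ m\,\PP_0[F]-\PP_0[I\in U]-\frac m5 .
\]
Thus $\PP_0[T_U\ge n+1]\ge\frac34-\frac1m\PP_0[I\in U]$. The lemma follows because $600\,\eps^2(n+1)\ge s$ and $s\le m$.
\end{proof}

\subsection{The Lower Bound for \texorpdfstring{$\m$}{m}-\BAI{}}

Let $U_1,\dots,U_K\subseteq W$ be disjoint sets of sizes $m_1,\dots,m_K$, with $\sum_km_k\ge2$. Summing Lemma~\ref{lem:lb} over them and using $S\ge\frac32$ from~\eqref{eq:basic}, we get
\begin{equation}\label{eq:sum}
  600\,\eps^2\sum_{k=1}^K\E_0[T_{U_k}]\ \ge\ \frac34S-1\ \ge\ \frac S{12}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb-bai}]
Take $W=[N]$ and $U_k=V_k$, so that the number of pulls is $\sum_kT_{U_k}$. If the algorithm stops almost surely on $\HH_0$, then~\eqref{eq:sum} is the claim. Otherwise the expected number of pulls is infinite.
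\end{proof}

\section{Regret Lower Bounds}\label{sec:lb-regret}

\subsection{Regret Lower Bound for \texorpdfstring{$\m$}{m}-\MAB{}}

\begin{proof}[Proof of Theorem~\ref{thm:lb-mab}]
Suppose the regret never exceeds $R=\min\{T/40,\sqrt{TS}/1700\}$, and let $\eps=20R/T\le\frac12$. Lemma~\ref{lem:reduction} yields an $(\eps,0.05)$-PAC algorithm with $T$ pulls. Theorem~\ref{thm:lb-bai} then gives
\[
  T\ \ge\ \frac S{7200\,\eps^2}\ =\ \frac{ST^2}{7200\cdot400\,R^2}\ \ge\ \frac{1700^2}{7200\cdot400}\,T\ >\ T,
\]
which is a contradiction.
\end{proof}

\subsection{Regret Lower Bounds for Feedback Graphs}\label{sec:lb-graphs}

The same two lemmas give the lower bounds of~\cite{CHZ24} for strongly and weakly observable graphs, whenever the distinguished sets contain at least two arms in total. The hypotheses of those two theorems imply the hypotheses of (a) and (b) below, respectively.

\begin{theorem}\label{thm:graphs}
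Let $U_1,\dots,U_K$ be disjoint vertex sets of $G$ of sizes $m_1,\dots,m_K\ge1$, whose union $W$ has at least two elements. For all sufficiently large $T$, every algorithm satisfies the following.
\begin{enumerate}
\item[(a)] If no edge joins two different sets $U_k$, then the regret is at least $\sqrt{TS}/2500$ on some loss sequence.
\item[(b)] Let $t_1,\dots,t_K\ge1$ and $D=\sum_km_k/t_k$. Suppose that no arm of $W$ observes an arm of $W$, and that every other arm observes arms of at most one set $U_k$, and at most $t_k$ of them. Then the regret is at least $T^{2/3}(S+D)^{1/3}/230$ on some loss sequence.
\end{enumerate}
\end{theorem}

\begin{proof}
In either case, let $R$ be the stated bound and suppose the regret never exceeds it. For large $T$ we have $R\le T/(40K)$. Then $\eps=20R/T\le\frac12$, and Lemma~\ref{lem:lb} applies to the PAC algorithm of Lemma~\ref{lem:reduction}. Let $B$ be the number of pulls outside $W$. On $\HH_0$ each such pull costs $\frac12$ more in expectation than an arm of $W$, so $\E_0[B]\le2R$.

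(a) A pull inside $W$ observes at most one of the sets, so $\sum_kT_{U_k}\le T+KB$. By~\eqref{eq:sum}, $S/(7200\,\eps^2)\le T+2KR\le2T$. But the left side equals $2500^2\,T/(7200\cdot400)>2T$, a contradiction.

(b) The hypotheses give $\sum_kT_{U_k}\le B$ and $\sum_k\frac1{t_k}\sum_{i\in U_k}T_{\{i\}}\le B$. Put $x=1200\,\eps^2R$. The first inequality and~\eqref{eq:sum} give $x\ge S/12\ge\frac18$. The second, with Lemma~\ref{lem:lb} applied to singletons, gives $x\ge\frac34D-1$, so $D\le\frac43(x+1)\le12x$. Hence
\[
  S+D\ \le\ 24x\ =\ \frac{24\cdot1200\cdot400}{230^3}\,(S+D)\ <\ S+D,
\]
again a contradiction.
\end{proof}

\end{document}
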